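# Early Termination of the Local Solver Accelerates the Alternating Minimization Algorithm, with an Application to Distributed MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the inexact alternating minimization algorithm (inexact AMA) in which every local problem receives a fixed number $J$ of warm-started projected gradient steps. We show that the dual step size need not be bounded by the convexity modulus of the cost. It can be of order $L/J$, where $L$ is the Lipschitz constant of the gradient. With this step size, the algorithm has an ergodic $O(1/k)$ rate for convex costs and converges for strictly convex costs, on which exact AMA can fail. For strongly convex costs with condition number $\kappa$ and polyhedral constraints with Hoffman constant $H$, halving the error asymptotically takes $O(H^2J+\kappa/J)$ iterations, and this order is tight for $J\le\kappa$. Stopping the local solver after $\lceil\sqrt\kappa/H\rceil$ steps therefore reduces the number of communication rounds from the $\Omega(H^2\kappa)$ of exact AMA to $O(H\sqrt\kappa+H^2)$, without momentum or any other change to the algorithm. For distributed MPC with box constraints on the inputs, we obtain an explicit off-line choice of $J$.

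## I. Introduction

The alternating minimization algorithm (AMA) [2] is a splitting method for convex problems with two objectives and a linear coupling constraint. On a network, each sub-system minimizes a local Lagrangian, exchanges the result with its neighbours and updates a local multiplier. This structure suits distributed model predictive control (MPC), where communication is often the limiting resource.

In [1], Pu, Jones and Zeilinger analysed AMA with errors in the local solutions. They solve the local problems by a warm-started projected gradient method, and certify on-line how many steps make the errors decay at a prescribed rate. There, as in other work on inexact dual methods [3], the inexact algorithm is treated as a perturbation of the exact one. It inherits the requirement that the costs be strongly convex with some modulus $\sigma$, and the bound $\tau<\sigma$ on the dual step size. Its guarantees are at best those of exact AMA.

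In this work, we ask whether these restrictions apply to the algorithm that is actually implemented. *If the local solver is stopped after $J$ steps, how large may the dual step size be, and can the result be faster than AMA with exact local solutions?*

Two effects compete. An exact local solution can move by $1/\sigma$ per unit change of the multiplier, whereas $J$ gradient steps move by at most $J/L$. On the other hand, a truncated solver lags behind the multiplier, which turns the dual gradient method into a lightly damped nonlinear oscillator. We prove that this oscillator is stable, uniformly in $J$, and that its inertia yields acceleration.

For $J=1$, the algorithm is the Arrow–Hurwicz method [5]. In [6], the authors showed that this method may fail to converge for small constant step sizes, and that strong convexity restores convergence. In [7], a linear rate is proved for equality constraints under $\tau\le\sigma/\|A\|^2$; in our notation it amounts to order $H^2\kappa$ iterations. Recently, an ergodic $O(1/k)$ rate was established for matrix games [8], and an extension to bounded convex domains with Lipschitz composite terms is reported in [9]. All these results concern one primal step per dual update.

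For linear saddle point systems, inexact Uzawa methods are classical [10], [11], and relaxing the primal step is known to give a square-root acceleration [12]. These arguments rely on linearity. A fixed number of warm-started inner steps is analysed in [13] for a different nested scheme, which averages the inner iterates. Local steps are also known to accelerate communication if their number is random and the primal variables are averaged [14], or if they are applied to regularized local problems [15]. For equality constraints, order $H\sqrt\kappa$ multiplications by the constraint matrix is optimal, and it is attained with Nesterov and Chebyshev acceleration [16]. That method uses fewer gradients than ours. The new point here is that the unmodified iteration of [1] reaches this order whenever $H\le\sqrt\kappa$, also under polyhedral inequality constraints.

Our contributions are as follows:

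- We prove stability and an ergodic $O(1/k)$ rate under the condition $J\eta\tau\|A\|^2\le1/50$, where $\eta\le1/L$ is the local step size. The result holds for every $J$, with absolute constants, for convex costs and arbitrary closed convex constraints. For strictly convex costs, the iterates converge.
- For strongly convex costs and polyhedral constraints, we derive the complexity upper bound $O(H^2J+\kappa/J)$ per halving of the error.
- We apply the results to distributed optimization, and compute $H$ for the box-constrained MPC problems simulated in [1].
- We give an example on which the complexity bound is tight and exact AMA needs $\Omega(H^2\kappa)$ iterations. It also shows that $1/50$ cannot be replaced by a number above $4$, and that $J$ must be kept fixed.

The stability proof uses non-causal multipliers of Zames–Falb type [17], the homotopy argument of [18], and the energy function of alternating gradient play [19]. We combine them with a band-limited multiplier and with an inequality for a whole run of $J$ local steps, whose constants do not depend on $J$.

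## II. Preliminaries

### A. Notation

Norms of vectors are Euclidean, and $\|A\|$ is the spectral norm. We write $h^\star$ for the conjugate of a closed convex function $h$, and $\operatorname{prox}_h(v)=\operatorname{argmin}_w\{h(w)+\frac12\|w-v\|^2\}$. The indicator function of a closed convex set $\mathbb C$ is $\iota_{\mathbb C}$, its normal cone at $x$ is $N_{\mathbb C}(x)$, and $a_\pm=\max\{\pm a,0\}$. The letter $C$ denotes an absolute constant, which may change between occurrences.

For a sequence $w$, the $\ell^2$ and supremum norms are $\|w\|_2$ and $\|w\|_\infty$. A summable scalar sequence $K$, called a kernel, acts by $(Kw)_k=\sum_{m\in\mathbb Z}K_mw_{k-m}$. The delay is $(Sw)_k=w_{k-1}$, and $D=I-S$.

### B. Standard inequalities

The Fenchel–Young inequality states that $\langle p,y\rangle\le h(y)+h^\star(p)$, with equality if and only if $p\in\partial h(y)$. If $h$ is convex with $\ell$-Lipschitz gradient, then [20, Theorem 2.1.5]

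$$h(y')\ge h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2, \tag{1}$$

and consequently $I-\nabla h/\ell$ is non-expansive.

Hoffman's lemma [21] states that the distance to a non-empty polyhedron $\{\lambda\mid\Gamma\lambda\le b\}$ is at most a constant times $\|(\Gamma\lambda-b)_+\|$, where the constant depends only on $\Gamma$. Its use for linear rates of exact dual gradient methods is standard, see e.g. [4].

## III. Inexact AMA with a fixed number of inner iterations

We consider the problem class of [1], with the constraint on $x$ written explicitly.

**Problem III.1.**
$$\min_{x\in\mathbb C,\;z}\ f(x)+g(z)\qquad\text{s.t.}\quad Ax+Bz=c .$$

**Assumption III.2.** We assume that

- $f$ is convex on $\mathbb R^{n_x}$ with $L$-Lipschitz gradient, $\mathbb C$ is closed and convex, and $A\ne0$;
- $g$ is proper, closed and convex, and the minimum in Step 2 of Algorithm 1 is attained;
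- there is a KKT point $(x^\star,z^\star,\lambda^\star)$, i.e. $x^\star\in\mathbb C$, $Ax^\star+Bz^\star=c$, $A^T\lambda^\star-\nabla f(x^\star)\in N_{\mathbb C}(x^\star)$ and $B^T\lambda^\star\in\partial g(z^\star)$.

**Algorithm 1** (Inexact AMA with $J$ inner iterations). Initialize $x^0\in\mathbb C$ and $\lambda^0$. For $k=1,2,\dots$:

1. Set $x^{k,0}=x^{k-1}$ and $x^k=x^{k,J}$, where $x^{k,j}=\operatorname{Proj}_{\mathbb C}\big(x^{k,j-1}-\eta(\nabla f(x^{k,j-1})-A^T\lambda^{k-1})\big)$.
2. $z^k\in\operatorname{argmin}_z\{g(z)-\langle\lambda^{k-1},Bz\rangle+\frac\tau2\|c-Ax^k-Bz\|^2\}$.
3. $\lambda^k=\lambda^{k-1}+\tau(c-Ax^k-Bz^k)$.

We put $T=J\eta$ and require the positive step sizes to satisfy

$$\eta L\le1,\qquad T\tau\|A\|^2\le\tfrac1{50}. \tag{2}$$

### A. Convergence without strong convexity

We first move a KKT point to the origin and rescale. Let

$$y_k=\frac{x^k-x^\star}{\sqrt T},\quad \mu_k=\frac{\lambda^k-\lambda^\star}{\sqrt\tau},\quad w_k=(y_k,\mu_k),\quad \hat A=\sqrt{T\tau}\,A,$$

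and $n=\sqrt T(A^T\lambda^\star-\nabla f(x^\star))$. Define

$$\begin{aligned}
\phi(y)&=f(x^\star+\sqrt Ty)-f(x^\star)-\sqrt T\langle\nabla f(x^\star),y\rangle,\\
R(y)&=\iota_{\mathbb C}(x^\star+\sqrt Ty)-\langle n,y\rangle,\qquad F=\phi+R,\\
\Psi(\mu)&=g^\star(B^T\lambda^\star+\sqrt\tau B^T\mu)-g^\star(B^T\lambda^\star)-\sqrt\tau\langle\mu,Bz^\star\rangle .
\end{aligned}$$

These functions are closed, convex, non-negative and zero at the origin, and so are their conjugates. By (2), $\nabla\phi$ is $J$-Lipschitz and $\|\hat A\|^2\le1/50$. Let $\mathcal S(\xi_0,u)=\xi_J$ be the result of

$$\xi_j=\operatorname{prox}_{R/J}\big(\xi_{j-1}-\tfrac1J(\nabla\phi(\xi_{j-1})-u)\big),\qquad j=1,\dots,J. \tag{3}$$

Steps 2 and 3 give $B^T\lambda^k\in\partial g(z^k)$. Hence $q_k:=\sqrt\tau B(z^k-z^\star)\in\partial\Psi(\mu_k)$, and Algorithm 1 becomes

$$y_k=\mathcal S(y_{k-1},\hat A^T\mu_{k-1}),\qquad \mu_k=\operatorname{prox}_\Psi(\mu_{k-1}-\hat Ay_k)=\mu_{k-1}-\hat Ay_k-q_k. \tag{4}$$

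Finally, set

$$v_k=\hat A^T\mu_{k-1}-(y_k-y_{k-1}),\qquad G_k=F(y_k)+F^\star(v_k)+\Psi(\mu_k)+\Psi^\star(q_k).$$

**Lemma III.3.** *There is an absolute constant $c_0\ge1$ such that, under Assumption III.2 and (2),*
$$\sup_{k\ge0}\|w_k\|^2+\sum_{k\ge1}G_k\le c_0\|w_0\|^2 .$$

This lemma is the main technical step, and is proved in the appendix in Section VI. To state its consequences, let $p^\star=f(x^\star)+g(z^\star)$, let $\bar x^k,\bar z^k$ be the averages of iterates $1,\dots,k$, and put

$$\mathcal E^k=\frac{\|x^k-x^\star\|^2}{T}+\frac{\|\lambda^k-\lambda^\star\|^2}{\tau}.$$

**Theorem III.4.** *Let the iterates be generated by Algorithm 1 with any $J\ge1$. If Assumption III.2 and (2) hold, then for any $k\ge1$ we have $\mathcal E^k\le c_0\mathcal E^0$ and*

$$\|A\bar x^k+B\bar z^k-c\|\le\frac{2\sqrt{c_0\mathcal E^0/\tau}}{k},\qquad |f(\bar x^k)+g(\bar z^k)-p^\star|\le\frac{c_0\mathcal E^0+2\|\lambda^\star\|\sqrt{c_0\mathcal E^0/\tau}}{k}.$$

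*If $f$ is strictly convex on $\mathbb C$, then $x^k\to x^\star$ and $\lambda^k$ converges to an optimal multiplier.*

*Proof:* The first claim follows from $\mathcal E^k=\|w_k\|^2$. The second follows from $A\bar x^k+B\bar z^k-c=(\lambda^0-\lambda^k)/(\tau k)$.

The function $\Delta(x,z)=f(x)+g(z)-p^\star-\langle\lambda^\star,Ax+Bz-c\rangle$ is convex, and non-negative for $x\in\mathbb C$. Since $B^T\lambda^k\in\partial g(z^k)$,

$$\Delta(x^k,z^k)=F(y_k)+g(z^k)-g(z^\star)-\langle B^T\lambda^\star,z^k-z^\star\rangle\le F(y_k)+\langle\mu_k,q_k\rangle\le G_k .$$

Thus $0\le\Delta(\bar x^k,\bar z^k)\le c_0\mathcal E^0/k$, which gives the third claim.

If $f$ is strictly convex on $\mathbb C$, then $F$ vanishes only at the origin. As $y_k$ is bounded and $F(y_k)\to0$, we get $y_k\to0$. Let $\bar\mu$ be a cluster point of $\mu_k$, and let $\bar\lambda=\lambda^\star+\sqrt\tau\bar\mu$. Along the corresponding subsequence $v_{k+1}\to\hat A^T\bar\mu$, so lower semi-continuity gives $F^\star(\hat A^T\bar\mu)=\Psi(\bar\mu)=0$.

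By the equality case of Fenchel–Young, these two equations mean that $A^T\bar\lambda-\nabla f(x^\star)\in N_{\mathbb C}(x^\star)$ and $B^T\bar\lambda\in\partial g(z^\star)$. Hence $(x^\star,z^\star,\bar\lambda)$ is a KKT point. Applying the first claim to this point, starting from late indices of the subsequence, shows that $\lambda^k\to\bar\lambda$. ∎

### B. Accelerated linear convergence for polyhedral constraints

In this section, we show how the rate depends on $J$ under a stronger assumption, which covers standard distributed MPC problems.

**Assumption III.5.** The function $f$ is strongly convex with modulus $\sigma$, the set $\mathbb C$ is a polyhedron, $g=0$ and $B^T\lambda^0=0$.

Let $\kappa=L/\sigma$ and $\mathbb K=N_{\mathbb C}(x^\star)$. The optimal multipliers form the polyhedron

$$\Lambda^\star=\{\lambda\mid B^T\lambda=0,\ A^T\lambda-\nabla f(x^\star)\in\mathbb K\}.$$

Let $H\ge1$ be any constant such that

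$$\|A\|\operatorname{dist}(\lambda,\Lambda^\star)\le H\operatorname{dist}(A^T\lambda-\nabla f(x^\star),\mathbb K)\quad\text{whenever }B^T\lambda=0. \tag{5}$$

The cone $\mathbb K$ is generated by a subset of the rows of the matrix defining $\mathbb C$. By Hoffman's lemma, $H$ can therefore be chosen to depend only on that matrix, $A$ and $B$.

Let $\mathbb T$ be the tangent cone of $\mathbb C$ at $x^\star$. Choose $\varrho\in(0,\infty]$ such that $x^\star+t\in\mathbb C$ for all $t\in\mathbb T$ with $\|t\|\le\varrho$. If $\mathbb C$ is affine, we can take $\varrho=\infty$. We measure the error by

$$\mathcal D^k=\Big(\|x^k-x^\star\|^2+\frac T\tau\operatorname{dist}(\lambda^k,\Lambda^\star)^2\Big)^{1/2}.$$

**Theorem III.6.** *Let Assumptions III.2 and III.5 hold, and let $\eta=1/L$ and $\tau=L/(50J\|A\|^2)$. There is an absolute constant $c_1$ such that, for any $\epsilon\in(0,1)$, we have $\mathcal D^k\le\epsilon\mathcal D^0$ whenever*

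$$k\ge c_1\left[\Big(H^2J+\frac\kappa J\Big)\log\frac2\epsilon+\frac{H^2\mathcal D^0}{\varrho}\right]. \tag{6}$$

*Proof:* Take $\lambda^\star$ to be the projection of $\lambda^0$ onto $\Lambda^\star$, and let $\hat\Lambda=(\Lambda^\star-\lambda^\star)/\sqrt\tau$. Then

$$(\mathcal D^k)^2/T=\|y_k\|^2+\operatorname{dist}(\mu_k,\hat\Lambda)^2,\qquad \mathcal E:=\mathcal E^0=(\mathcal D^0)^2/T.$$

Since $g=0$, we have $B^T\mu_k=0$ for all $k$. We bound $\sum_k(\mathcal D^k)^2$ in four steps.

*Step 1: the primal error.* Strong convexity gives $F(y)\ge\frac{J}{2\kappa}\|y\|^2$. By Lemma III.3,

$$X^2:=\sum_{k\ge1}\|y_k\|^2\le C\frac\kappa J\mathcal E. \tag{7}$$

*Step 2: the distance to the normal cone.* Let $\delta(v)=\operatorname{dist}(v+n,\mathbb K)$. This function is convex and $1$-Lipschitz, and $\delta(0)=0$. By Moreau's decomposition, $t=\operatorname{Proj}_{\mathbb T}(v+n)$ satisfies $\|t\|=\delta(v)$ and $\langle v+n,t\rangle=\delta(v)^2$.

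Put $J'=\max\{J,\sqrt T\delta(v)/\varrho\}$. Then $t/J'\in\operatorname{dom}F$, and $\phi\le\frac J2\|\cdot\|^2$ gives

$$F^\star(v)\ge\langle v,t/J'\rangle-F(t/J')\ge\frac{\delta(v)^2}{2J'}.$$

Lemma III.3 also gives $\delta(v_k)\le\|v_k\|\le C\sqrt{\mathcal E}$. Therefore

$$\sum_{k\ge1}\delta(v_k)^2\le C\big(J+\mathcal D^0/\varrho\big)\mathcal E. \tag{8}$$

*Step 3: an averaged multiplier is close to $\hat\Lambda$.* Applying (5) directly to $\mu_k$ would multiply (7) by $H^2$. To avoid this, we average over about $H$ iterations. Let $\alpha=1/H$ and

$$(\mathcal Pa)_k=\alpha\sum_{j=1}^k(1-\alpha)^{k-j}a_j .$$

This operator is non-expansive on $\ell^1$ and on $\ell^2$. Define $m_0=0$ and $m_k=(1-\alpha)m_{k-1}+\alpha\mu_{k-1}$. Then $B^Tm_k=0$ and $\hat A^Tm_k=(\mathcal Pv)_k+(\mathcal PDy)_k$. Summation by parts gives

$$(\mathcal PDy)_k=\alpha\big(y_k-(\mathcal Py)_{k-1}-(1-\alpha)^{k-1}y_0\big),\qquad\|\mathcal PDy\|_2\le2\alpha X+\sqrt{\alpha\mathcal E}. \tag{9}$$

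In the scaled variables, (5) reads $\operatorname{dist}(m_k,\hat\Lambda)\le\sqrt{50}\,H\,\delta(\hat A^Tm_k)$. By the properties of $\delta$, we have $\delta(\hat A^Tm_k)\le(\mathcal P\delta(v))_k+\|(\mathcal PDy)_k\|$. Hence

$$\sum_{k\ge1}\operatorname{dist}(m_k,\hat\Lambda)^2\le C\Big(H^2\sum_{k\ge1}\delta(v_k)^2+X^2+H\mathcal E\Big). \tag{10}$$

*Step 4: the multiplier is close to its average.* Let $o_k=\mu_k-m_k$, so that $\mu_{k-1}-m_k=(1-\alpha)o_{k-1}$. The vector $q_k$ lies in the range of $B$ and is thus orthogonal to $m_k$. By (4),

$$\|o_k\|^2-(1-\alpha)^2\|o_{k-1}\|^2=\|\mu_k\|^2-\|\mu_{k-1}\|^2+2\langle y_k,\hat A^Tm_k\rangle .$$

We sum this identity, using $o_0=\mu_0$ and $\langle y_k,(\mathcal Pv)_k\rangle\le F(y_k)+(\mathcal PF^\star(v))_k$. With Lemma III.3 and (9), we obtain

$$\alpha\sum_{k\ge1}\|o_k\|^2\le C\mathcal E+2X\|\mathcal PDy\|_2\le C(\mathcal E+\alpha X^2). \tag{11}$$

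Combining (7), (8), (10) and (11) yields

$$\sum_{k\ge1}(\mathcal D^k)^2\le C\,\Theta\,(\mathcal D^0)^2,\qquad\Theta=H^2J+\frac\kappa J+\frac{H^2\mathcal D^0}{\varrho}.$$

Theorem III.4, started at iteration $j$ with the multiplier nearest to $\lambda^j$, gives $(\mathcal D^k)^2\le c_0(\mathcal D^j)^2$ for $j\le k$. Thus $k(\mathcal D^k)^2\le C\Theta(\mathcal D^0)^2$, and $\mathcal D^k\le\mathcal D^0/2$ for all $k\ge C\Theta$. We repeat this argument $\lceil\log_2(1/\epsilon)\rceil$ times. The terms containing $\varrho$ form a geometric series, and (6) follows. ∎

**Corollary III.7.** *For $J=\lceil\sqrt\kappa/H\rceil$, the coefficient of $\log(2/\epsilon)$ is $O(H\sqrt\kappa+H^2)$ for the number of iterations, and $O(\kappa+H^2)$ for the total number of projected gradient steps.*

*Proof:* We have $H^2J+\kappa/J\le2H\sqrt\kappa+H^2$ and $H^2J^2+\kappa\le(\sqrt\kappa+H)^2+\kappa$. ∎

**Remark III.8.** The last term in (6) does not depend on the accuracy, but it can be large if an inactive constraint passes close to $x^\star$. The constants $1/50$, $c_0$ and $c_1$ have not been optimized, so our comparisons with exact AMA concern the order in $\kappa$ and $H$.

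## IV. Distributed optimization with an application to distributed MPC

### A. Distributed optimization problem

Consider $M$ sub-systems on an undirected graph, and let $\mathcal N_i$ consist of $i$ and its neighbours. Sub-system $i$ owns the block $[z]_i$ of the global variable $z$. It keeps a copy $x_i$ of the blocks indexed by $\mathcal N_i$, which are selected by the matrix $E_i$.

**Problem IV.1.**
$$\min_{x,z}\ \sum_{i=1}^Mf_i(x_i)\qquad\text{s.t.}\quad x_i\in\mathbb C_i,\quad x_i=E_iz,\quad i=1,\dots,M.$$

**Algorithm 2** (Distributed inexact AMA with $J$ local iterations). Initialize $x_i^0\in\mathbb C_i$ and $\lambda_i^0=0$. For $k=1,2,\dots$, each sub-system performs:

1. Starting from $x_i^{k-1}$, apply $x\mapsto\operatorname{Proj}_{\mathbb C_i}(x-\eta(\nabla f_i(x)-\lambda_i^{k-1}))$ exactly $J$ times. Send the result $x_i^k$ to the neighbours.
2. Compute $[z^k]_i=|\mathcal N_i|^{-1}\sum_{j\in\mathcal N_i}[x_j^k]_i$ and send it to the neighbours.
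3. $\lambda_i^k=\lambda_i^{k-1}+\tau(E_iz^k-x_i^k)$.

This is Algorithm 5 of [1] with its local solver, Algorithm 7, run for $J$ steps.

**Corollary IV.2.** *Let each $f_i$ be convex with $L$-Lipschitz gradient, let each $\mathbb C_i$ be closed and convex, and let Problem IV.1 have a KKT point. If $\eta\le1/L$ and $\tau\le1/(50J\eta)$, then Theorem III.4 holds for Algorithm 2. If moreover each $f_i$ is $\sigma$-strongly convex, each $\mathbb C_i$ is a polyhedron, $\eta=1/L$ and $\tau=L/(50J)$, then Theorem III.6 holds.*

*Proof:* Let $E$ be the stacked matrix of the $E_i$, and take $A=I$, $B=-E$, $c=0$ and $g=0$ in Problem III.1. Algorithm 1 then maintains $E^T\lambda^k=0$. Its second step reduces to $z^k=(E^TE)^{-1}E^Tx^k$, which is the local average in Algorithm 2. ∎

**Remark IV.3.** Exact AMA has no such guarantee for strictly convex costs. Let two sub-systems share a scalar, with $\mathbb C_i=[-1,1]$ and $f_i(x)=x^4/4$ on this interval, continued along its tangents outside. For $\lambda_1=-\lambda_2=\nu$ with $|\nu|\le1$, exact AMA is the map $\nu\mapsto\nu-\tau\nu^{1/3}$. For every $\tau>0$, this map increases $|\nu|$ near the solution $\nu=0$. Exact AMA can thus converge only by hitting the solution exactly.

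### B. Application: off-line choice of the number of local iterations in distributed MPC

A distributed MPC problem with linear dynamics, polyhedral constraints and positive definite quadratic local costs has the form of Problem IV.1 [1, Section IV-B]. The measured state enters only the linear cost terms and the right-hand sides of the constraints. The constants $\kappa$ and $H$, and hence $J$ and $\tau$, can therefore be fixed off-line for all feasible states.

In the example of [1], the states are eliminated and the inputs are subject to box constraints. For this structure, $H$ is explicit.

**Lemma IV.4.** *Let $\mathbb C_i=\prod_{j\in\mathcal N_i}\mathbb U_j$, where the $\mathbb U_j$ are boxes with non-empty interior, and let $d_{\max}=\max_i|\mathcal N_i|$. Then (5) holds with $H=\sqrt{d_{\max}}$.*

*Proof:* Both squared distances in (5) are sums over the scalar components of $z$. Fix a component with $m\le d_{\max}$ copies, and let $a\in\mathbb R^m$ collect the corresponding entries of $\lambda-\nabla f(x^\star)$. The condition $E^T\lambda=0$ fixes $s=\sum_la_l$.

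If no bound is active, both distances equal $\|a\|$. Otherwise, by symmetry, we may assume that the upper bound is active. Then $s\ge0$, the distance to the normal cone is $\|a_-\|$, and the optimal multipliers correspond to $\{a'\ge0\mid\sum_la'_l=s\}$.

Choose $\theta\in[0,1]$ such that $\theta a_+$ has sum $s$. Then $(1-\theta)\|a_+\|_1=\|a_-\|_1$. Since $a$ has at most $m-1$ negative entries,

$$\|a-\theta a_+\|^2\le\|a_-\|^2+\|a_-\|_1^2\le m\|a_-\|^2 .\qquad∎$$

For these problems, the choice $J=\lceil\sqrt{\kappa/d_{\max}}\rceil$ asymptotically halves the error every $O(\sqrt{\kappa d_{\max}}+d_{\max})$ rounds. The network and the horizon affect this rate only through $\kappa$ and $d_{\max}$.

## V. Example

This section shows the limits of the theory on an example that can be solved in closed form. Let $H\ge\sqrt2$, $\sin\vartheta=1/H$ and $e_\pm=(\cos\vartheta,\pm\sin\vartheta)$. Two sub-systems hold copies of $z\in\mathbb R^2\times\mathbb R^2$, with

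$$f_1(a,b)=f_2(a,b)=\tfrac\sigma2\|a\|^2+\tfrac L2\|b\|^2,\qquad\mathbb C_1=\mathbb Re_+\times\mathbb Re_+,\qquad\mathbb C_2=\mathbb Re_-\times\mathbb Re_- .$$

The solution and the multiplier are zero, and $\varrho=\infty$. The best constant in (5) is $H$, because $\langle\nu,e_+\rangle^2+\langle\nu,e_-\rangle^2=2\nu_1^2\cos^2\vartheta+2\nu_2^2\sin^2\vartheta$.

Let $\eta=1/L$. In the plane with curvature $h\in\{\sigma,L\}$, Algorithm 2 has two invariant subspaces, on which $\lambda_2=-\lambda_1$:

- $x_1=se_+$, $x_2=se_-$, $\lambda_1=(0,u/\sin\vartheta)$, for which we put $t=\tau H^{-2}$;
- $x_1=se_+$, $x_2=-se_-$, $\lambda_1=(u/\cos\vartheta,0)$, for which we put $t=\tau(1-H^{-2})$.

On each of them, the iteration is

$$s_k=q_hs_{k-1}+\frac{1-q_h}{h}u_{k-1},\qquad u_k=u_{k-1}-ts_k,\qquad q_h=(1-h/L)^J. \tag{12}$$

Exact AMA corresponds to $q_h=0$.

**Proposition V.1.** *For every $\tau>0$, the spectral radius of the iteration is*

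1. *at least $1-4/(H^2\kappa)$ for exact AMA;*
2. *at least $1-13/(H^2J+\kappa/J)$ for Algorithm 2 with $J\le\kappa$;*
3. *greater than $1$ for Algorithm 2 if $\tau(1-H^{-2})>2\sigma+4L/J$.*

*Proof:* The matrix of (12) has determinant $q_h$ and trace $1+q_h-t(1-q_h)/h$. It has an eigenvalue below $-1$ if

$$t>2h+\frac{4hq_h}{1-q_h}.$$

Since $q_h\le(1+Jh/L)^{-1}$, the right-hand side is at most $2h+4L/J$. This proves claim 3.

For the other claims, we may assume that the spectral radius is at most one. As $1-H^{-2}\ge1/2$, this forces $\tau\le4\sigma$ for exact AMA, and $\tau\le12L/J$ for Algorithm 2 with $J\le\kappa$. The block with $h=L$ and $t=\tau H^{-2}$ has the eigenvalue $1-\tau/(LH^2)$, which proves claim 1.

For Algorithm 2, the blocks with $h=\sigma$ also have spectral radius at least $\sqrt{q_\sigma}\ge1-J/\kappa$. Claim 2 follows from

$$\min\Big\{\frac J\kappa,\frac{12}{H^2J}\Big\}\le\frac{13}{H^2J+\kappa/J}.\qquad∎$$

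The rate in Theorem III.6 is therefore tight in $H$, $J$ and $\kappa$ for $J\le\kappa$. Taking $H$ and $\kappa$ large in claim 3 shows that the constant in (2) cannot exceed $4$. We do not determine the best constant in $[1/50,4]$.

The next result shows that occasional extra local iterations can destroy convergence.

**Proposition V.2.** *Fix $H\ge\sqrt2$ and positive integers $J\ne J'$, and let $\tau=\sigma/2$. For all sufficiently large $\kappa$, condition (2) holds for both $J$ and $J'$, but there is a periodic sequence of iteration counts $J_k\in\{J,J'\}$ for which Algorithm 2 is exponentially unstable.*

*Proof:* Condition (2) holds for large $\kappa$ because $\eta\tau=1/(2\kappa)$. Consider (12) with $h=\sigma$ and $t=\tau(1-H^{-2})$. Let $\varepsilon=\sqrt{\eta t}$, so that $\eta\sigma\le4\varepsilon^2$. In the variables $(s,\sqrt{\eta/t}\,u)$, the iteration matrix is

$$I+\varepsilon Y_J+O(\varepsilon^2),\qquad Y_J=\begin{pmatrix}0&J\\-1&0\end{pmatrix}.$$

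As $\kappa\to\infty$, its power with exponent $\lfloor\pi/(2\varepsilon\sqrt J)\rfloor$ tends to $\exp(\pi Y_J/(2\sqrt J))=Y_J/\sqrt J$. We alternate such a run with the corresponding run for $J'$. The matrix of one period tends to

$$\frac{Y_JY_{J'}}{\sqrt{JJ'}}=-\operatorname{diag}\big(\sqrt{J/J'},\sqrt{J'/J}\big),$$

whose spectral radius exceeds one. ∎

This does not contradict the certificate of [1], which raises $J_k$ as far as its error schedule requires. However, Proposition V.1 does show that the linear rate stated in [1, Section IV-C] for quadratic local costs needs a constraint-dependent factor when local constraints are present.

## VI. Appendix

Throughout the appendix, $\phi$, $R$ and $\Psi$ are arbitrary non-negative closed convex functions vanishing at the origin. The gradient $\nabla\phi$ is $J$-Lipschitz, $F=\phi+R$ and $\|\hat A\|^2\le1/50$.

If all three functions are zero, then (4) is an undamped oscillator with only low frequencies. An estimate of the inner loop can thus afford no error at these frequencies. We first prove an inequality whose error is the deviation of $y_k-y_{k-1}$ from a free vector $r$. We then choose $r$ as the low-frequency part of this difference.

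### A. An inequality for one run of the inner loop

**Lemma VI.1.** *Let $\xi_0\in\operatorname{dom}R$, and let $\xi_j$ be given by (3). Put*

$$d=\xi_J-\xi_0,\quad v=u-d,\quad\gamma_j=\nabla\phi(\xi_j),\quad\nu_j=u-\gamma_{j-1}-J(\xi_j-\xi_{j-1}).$$

*Define $t_j=(2j-1-J)/J$, $t'_1=0$, and $t'_j=t_j-1/J$ for $j\ge2$. Then, for every $\beta\ge0$ and every vector $r$,*

$$\begin{aligned}
&(1+\beta)F(\xi_J)-\beta F(\xi_0)+\frac1J\sum_{j=1}^J\Big[\phi^\star(\gamma_{j-1})-t'_j\langle\gamma_{j-1},r\rangle+R^\star(\nu_j)-t_j\langle\nu_j,r\rangle\Big]\\
&\qquad\le\langle v,\xi_J+\beta d\rangle+\frac{1+\beta}2\|d-r\|^2+\frac{1+\beta}J\langle\gamma_J-\gamma_0,r\rangle .
\end{aligned}\tag{13}$$

*Proof:* By (3), $\nu_j\in\partial R(\xi_j)$. Let

$$s_j=\xi_j-\xi_{j-1},\quad h_j=s_j-\frac rJ,\quad p_j=\gamma_{j-1}+\nu_j,\quad\Phi_j=F(\xi_j)-\frac{\langle\gamma_j,r\rangle}J .$$

By (1) and Young's inequality,

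$$\begin{aligned}
\phi(\xi_j)-\phi(\xi_{j-1})-\tfrac1J\langle\gamma_j-\gamma_{j-1},r\rangle
&\le\langle\gamma_{j-1},s_j\rangle+\langle\gamma_j-\gamma_{j-1},h_j\rangle-\tfrac1{2J}\|\gamma_j-\gamma_{j-1}\|^2\\
&\le\langle\gamma_{j-1},s_j\rangle+\tfrac J2\|h_j\|^2 .
\end{aligned}$$

We use this inequality twice. Adding $R(\xi_j)-R(\xi_{j-1})\le\langle\nu_j,s_j\rangle$ gives

$$\Phi_j-\Phi_{j-1}\le\langle p_j,s_j\rangle+\tfrac J2\|h_j\|^2. \tag{14}$$

Adding instead the Fenchel–Young equalities for $(\xi_{j-1},\gamma_{j-1})$ and $(\xi_j,\nu_j)$ gives

$$\Phi_j+\tfrac1J\langle\gamma_{j-1},r\rangle+\phi^\star(\gamma_{j-1})+R^\star(\nu_j)\le\langle p_j,\xi_j\rangle+\tfrac J2\|h_j\|^2. \tag{15}$$

Let $a_j=\beta J+j$. We add $a_{j-1}$ times (14) to (15), subtract $t_j\langle p_j,r\rangle$ from both sides, and sum over $j$. The terms $a_j\Phi_j-a_{j-1}\Phi_{j-1}$ telescope. Since $t_1-1/J=-1$, the resulting left-hand side equals $J$ times the left-hand side of (13), minus $(1+\beta)\langle\gamma_J-\gamma_0,r\rangle$. The right-hand side is

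$$\sum_j\langle p_j,Z_j\rangle+\frac J2\sum_ja_j\|h_j\|^2,\qquad Z_j=\xi_j+a_{j-1}s_j-t_jr. \tag{16}$$

Put $\zeta_j=h_1+\dots+h_j$, so that $\zeta_J=d-r$. Then

$$Z_j=\xi_0+(1+\beta)r+\zeta_j+a_{j-1}h_j,\qquad p_j-v=\zeta_J-Jh_j,\qquad\sum_j(p_j-v)=0 .$$

Moreover,

$$\sum_j(\zeta_j+a_{j-1}h_j)=a_J\zeta_J,\qquad\sum_j\langle h_j,\zeta_j\rangle=\frac12\|\zeta_J\|^2+\frac12\sum_j\|h_j\|^2.$$

Hence (16) equals

$$J\langle v,\xi_J+\beta d\rangle+J\Big(\frac12+\beta\Big)\|\zeta_J\|^2-\frac J2\sum_ja_{j-1}\|h_j\|^2 .$$

Finally, $\sum_ja_{j-1}\|h_j\|^2\ge\beta J\sum_j\|h_j\|^2\ge\beta\|\zeta_J\|^2$. Division by $J$ gives (13). ∎

Write $\Pi=\frac1J\sum_j[\phi^\star(\gamma_{j-1})+R^\star(\nu_j)]$. Since $v$ is the average of the vectors $\gamma_{j-1}+\nu_j$, Fenchel–Young gives $F^\star(v)\le\Pi$. The case $\beta=0$, $r=0$ of (13) thus yields

$$F(\xi_J)+F^\star(v)\le F(\xi_J)+\Pi\le\langle v,\xi_J\rangle+\tfrac12\|d\|^2. \tag{17}$$

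### B. A band-limited kernel

Let $\omega_0=4/25$, and define the cut-off function

$$\chi(\omega)=\min\{1,(2\omega_0/|\omega|-1)_+\},\qquad\chi(0)=1.$$

**Lemma VI.2.** *There are kernels $K$ and $Q$ with $K_{1-m}=-K_m$ and $Q_{1-m}=Q_m$ such that:*

1. *$\sum_mK_me^{-im\omega}=(1-e^{-i\omega})\chi(\omega)$ on $[-\pi,\pi]$, and $\sum_m|K_m|\le\sqrt2\,\omega_0$;*
2. *the kernels $Q+tK$ with $|t|\le2$, and the kernel $Q-\frac12K+\frac32SK$, are non-negative and have the same sum $b\le4/5$.*

*Proof:* Let $\check\chi(t)=\frac1{2\pi}\int\chi(\omega)e^{i\omega t}d\omega$ and $K_m=\check\chi(m)-\check\chi(m-1)$. These are the Fourier coefficients of the stated function, and $K_{1-m}=-K_m$ because $\check\chi$ is even. We have

$$\omega\chi(\omega)=(\omega_0-|\omega-\omega_0|)_+-(\omega_0-|\omega+\omega_0|)_+,$$

and therefore

$$\check\chi'(t)=-2\sin(\omega_0t)\,\frac{1-\cos\omega_0t}{\pi t^2}.$$

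The probability density $(1-\cos t)/(\pi t^2)$ has characteristic function $(1-|\omega|)_+$, so the mean of $\sin^2t$ under it is $1/2$. By Cauchy–Schwarz, $\sum_m|K_m|\le\int|\check\chi'|\le\sqrt2\,\omega_0$.

Now set

$$Q_m=2|K_m|+\tfrac32\big((K_{m-1})_-+(K_{m+1})_+\big).$$

Symmetry and the non-negativity claims follow directly. Since $\sum_mK_m=0$, all kernels in claim 2 have sum $b=\frac72\sum_m|K_m|\le\frac72\sqrt2\,\omega_0<\frac45$. ∎

### C. An estimate for square-summable trajectories

For $\theta\in[0,1]$ and inputs $e_k=(e'_k,e''_k)$, $k\ge1$, consider

$$y_k=\mathcal S(y_{k-1},\theta\hat A^T\mu_{k-1}+e'_k),\qquad\mu_k=\operatorname{prox}_\Psi(\mu_{k-1}-\theta\hat Ay_k+e''_k). \tag{18}$$

We define $G_k$ as before, now with

$$v_k=\theta\hat A^T\mu_{k-1}+e'_k-(Dy)_k,\qquad q_k=-\theta\hat Ay_k+e''_k-(D\mu)_k\in\partial\Psi(\mu_k).$$

**Lemma VI.3.** *If $P_0:=F(y_0)+\Psi(\mu_0)<\infty$ and $w,e\in\ell^2$ satisfy (18), then*

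$$\frac15\sum_{k\ge1}G_k\le2P_0+6\|w_0\|\|w\|_\infty+3\|e\|_2\|w\|_2. \tag{19}$$

*Proof:* Set $w_k=0$ for $k<0$, and let $\Pi_k$ be the value of $\Pi$ in round $k$. By (17) and $\Psi(\mu_k)+\Psi^\star(q_k)=\langle q_k,\mu_k\rangle$, the sequences $G_k$ and $\Pi_k$ are summable. Define

$$N=\tfrac12(I+S)-Q,\qquad W=D-K,$$
$$M_1=N+W=I+\tfrac12D-(Q+K),\qquad M_2=N+\tfrac12W=I-(Q+\tfrac12K).$$

*The primal variables.* We apply (13) in round $k$ with $\beta=1/2$ and $r=r_k:=(Ky)_k$. With $U_k=\frac3{2J}\langle\nabla\phi(y_k),r_k\rangle$, its last term equals

$$U_k-U_{k-1}-\tfrac3{2J}\langle\nabla\phi(y_{k-1}),r_k-r_{k-1}\rangle .$$

We move the last inner product to the left, noting that $\nabla\phi(y_{k-1})=\gamma_0$. We also subtract $\langle v_k,((Q+K)y)_k\rangle$ from both sides. The $j$th bracket in (13) then becomes

$$\phi^\star(\gamma_{j-1})-\langle\gamma_{j-1},(\Gamma'_jy)_k\rangle+R^\star(\nu_j)-\langle\nu_j,(\Gamma_jy)_k\rangle,$$

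where

$$\Gamma_j=Q+(1+t_j)K,\qquad\Gamma'_1=Q-\tfrac12K+\tfrac32SK,\qquad\Gamma'_j=Q+(1+t'_j)K\quad(j\ge2).$$

Since $|t_j|,|t'_j|\le1$, Lemma VI.2 shows that these kernels are non-negative with sum $b$. For any such kernel $\Gamma$, Fenchel–Young gives

$$\langle\gamma,(\Gamma y)_k\rangle\le b\,\phi^\star(\gamma)+(\Gamma\phi(y))_k,\qquad\sum_{k\ge1}(\Gamma\phi(y))_k\le b\sum_{k\ge0}\phi(y_k),$$

and the same holds for $R$. Summing over $k\ge1$, and using $U_k\to0$ and $F^\star(v_k)\le\Pi_k$, we obtain

$$(1-b)\sum_{k\ge1}\big[F(y_k)+F^\star(v_k)\big]\le\big(\tfrac12+b\big)F(y_0)-U_0+\sum_{k\ge1}\Big[\langle v_k,(M_1y)_k\rangle+\tfrac34\|(Wy)_k\|^2\Big]. \tag{20}$$

*The dual variables.* We subtract $\langle q_k,((Q+\frac12K)\mu)_k\rangle$ from both sides of $\Psi(\mu_k)+\Psi^\star(q_k)=\langle q_k,\mu_k\rangle$. The same argument gives

$$(1-b)\sum_{k\ge1}\big[\Psi(\mu_k)+\Psi^\star(q_k)\big]\le b\,\Psi(\mu_0)+\sum_{k\ge1}\langle q_k,(M_2\mu)_k\rangle. \tag{21}$$

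*The quadratic terms.* On all of $\mathbb Z$, let $\tilde v=\theta\hat A^TS\mu-Dy$ and $\tilde q=-\theta\hat Ay-D\mu$. With inner products in $\ell^2(\mathbb Z)$, we claim that

$$\Xi:=\langle\tilde v,M_1y\rangle+\langle\tilde q,M_2\mu\rangle+\tfrac34\|Wy\|_2^2\le0 .$$

The symmetries $N_{1-m}=N_m$ and $W_{1-m}=-W_m$ give

$$\langle Sa,Na'\rangle=\langle Na,a'\rangle,\qquad\langle Sa,Wa'\rangle=-\langle Wa,a'\rangle$$

for all $a,a'\in\ell^2$. In particular, $\langle Da,Na\rangle=0$. Since scalar kernels commute with $\hat A$, all terms containing $N$ cancel, and

$$\Xi=-\tfrac32\theta\langle W\mu,\hat Ay\rangle-\langle Dy,Wy\rangle+\tfrac34\|Wy\|_2^2-\tfrac12\langle D\mu,W\mu\rangle .$$

Let $s=2|\sin(\omega/2)|$, and let $\hat y,\hat\mu$ be the Fourier transforms of $y,\mu$. The transfer function of $W$ is $(1-e^{-i\omega})(1-\chi)$. By Parseval's identity,

$$\Xi\le\frac1{2\pi}\int_{-\pi}^\pi(1-\chi)\Big[\frac32\|\hat A\|\,s\,\|\hat y\|\|\hat\mu\|-\frac{1+3\chi}4s^2\|\hat y\|^2-\frac12s^2\|\hat\mu\|^2\Big]d\omega .$$

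The integrand vanishes for $|\omega|\le\omega_0$. The bracket is non-positive if $s^2(1+3\chi)\ge\frac92\|\hat A\|^2$, and we know that $\frac92\|\hat A\|^2\le0.09$. For $|\omega|=t\omega_0$ with $1\le t\le2$, we have $s^2\ge0.99\,\omega^2$, so that

$$s^2(1+3\chi)\ge0.99\cdot2\omega_0^2\,t(3-t)\ge3.96\,\omega_0^2>0.1 .$$

For $2\omega_0\le|\omega|\le\pi$, the same lower bound holds because $\chi=0$ and $s$ increases with $|\omega|$. This proves the claim.

*The boundary terms.* The sequences $\tilde v$ and $\tilde q$ vanish for $k<0$, and equal $v-e'$ and $q-e''$ for $k\ge1$. At $k=0$, we have $\|\tilde v_0\|\le\|w_0\|$ and $\|\tilde q_0\|\le\frac87\|w_0\|$. The kernels $M_1$ and $M_2$ have $\ell^1$ norms at most $2.8$ and $1.8$. Since $\Xi\le0$, the two sums on the right of (20) and (21) add up to at most

$$5\|w_0\|\|w\|_\infty+3\|e\|_2\|w\|_2.$$

Finally, $\|\nabla\phi(y_0)\|\le J\|y_0\|$ gives $|U_0|\le\frac32\sqrt2\,\omega_0\|w_0\|\|w\|_\infty\le\|w_0\|\|w\|_\infty$. Adding (20) and (21) proves (19). ∎

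### D. Proof of Lemma III.3

*Proof:* Assume first that $P_0<\infty$. Fix $w_0$ and $\varepsilon>0$, and add $\frac\varepsilon2\|\cdot\|^2$ to both $R$ and $\Psi$.

*Square summability.* We call $\theta$ admissible if (18) has a trajectory in $\ell^2$ for every $e\in\ell^2$. The value $\theta=0$ is admissible, because the gradient step is non-expansive, both proximity operators are strict contractions, and all three maps fix the origin.

For admissible $\theta$, inequality (19) and $G_k\ge\frac\varepsilon2\|w_k\|^2$ imply

$$\|w\|_2\le C_\varepsilon+\frac{30}\varepsilon\|e\|_2, \tag{22}$$

where $C_\varepsilon$ does not depend on $\theta$ or $e$.

Let $\theta'\in[0,1]$ with $|\theta'-\theta|\le\varepsilon/60$, and let $w$ be the trajectory for $\theta'$ and $e\in\ell^2$. Write $\|w\|_{[0,l]}$ for its $\ell^2$ norm up to time $l$. Up to that time, $w$ coincides with the trajectory for $\theta$ and the input

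$$e_k+(\theta'-\theta)(\hat A^T\mu_{k-1},-\hat Ay_k),\qquad k\le l,$$

continued by zero. Hence (22) gives

$$\|w\|_{[0,l]}\le C_\varepsilon+\frac{30}\varepsilon\|e\|_2+\frac12\|w\|_{[0,l]}.$$

Since $l$ is arbitrary, $\theta'$ is admissible. After finitely many such steps, we find that $\theta=1$ is admissible.

*A bound independent of $\varepsilon$.* Now let $\theta=1$ and $e=0$. The energy $V_k=\|w_k\|^2+\langle\mu_k,\hat Ay_k\rangle$ satisfies $V_k\ge\frac12\|w_k\|^2$ and tends to zero. By the definitions of $v_k$ and $q_k$,

$$V_{k-1}-V_k=\langle v_k,y_k+y_{k-1}\rangle+\langle q_k,\mu_k+\mu_{k-1}\rangle .$$

Summing over $k>l$ and applying Fenchel–Young gives $V_l\le P_0+2\sum_{k\ge1}G_k$ for every $l\ge0$. Together with (19), this yields

$$\tfrac12\|w\|_\infty^2\le21P_0+60\|w_0\|\|w\|_\infty,$$

and therefore

$$\|w\|_\infty^2+\sum_{k\ge1}G_k\le C\big(P_0+\|w_0\|^2\big). \tag{23}$$

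*The limit $\varepsilon\to0$.* The regularization changes the value of each proximity operator at a point $a$ by at most $\varepsilon\|a\|$. For fixed $k$, the vectors $w_k$, $v_k$ and $q_k$ thus converge to those of (4), and $P_0$ converges as well.

Each of the four terms of the original $G_k$ is at most the lower limit of its regularized counterpart. For $F$ and $\Psi$, this is lower semi-continuity. For the conjugates, it follows by fixing the argument in the defining supremum. By Fatou's lemma, (23) holds for (4).

*Removal of $P_0$.* Let $y_0\in\operatorname{dom}R$ and $\mu_0$ be arbitrary. Non-expansiveness gives

$$\|y_1\|\le\|y_0\|+\|\hat A^T\mu_0\|,\qquad\|\mu_1\|\le\|\mu_0\|+\|\hat Ay_1\|.$$

By (17),

$$F(y_1)+\Psi(\mu_1)\le G_1\le\langle v_1,y_1\rangle+\tfrac12\|y_1-y_0\|^2+\langle q_1,\mu_1\rangle\le C\|w_0\|^2 .$$

Applying (23) to the trajectory starting from $w_1$ completes the proof. ∎
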